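\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\bf Robust Integer Programming by Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of Onn's classification of four robust integer
programming problems with a given Graver basis. Both hard cases come from one
construction. Both tractable cases come from one induction, which takes the place
of the integer Carath\'eodory theorem in the analysis of Graver augmentation.
\end{abstract}

\section{Introduction}

In a robust integer program, a feasible point has to be selected when its cost
vector is known only to lie in some set; see \cite{KY} for background.
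The feasible set is
\begin{equation}\label{Set}
X\ :=\ \{x\in\Z^n\ :\ Ax=b,\ \ l\leq x\leq u\}\ ,
\end{equation}
with $A\in\Z^{m\times n}$, $b\in\Z^m$ and $l,u\in\Z^n$. The possible costs form a
nonempty set $C\subset\Z^n$. It is either a {\em list}, given element by element,
or a {\em box} $\{c\in\Z^n:d\leq c\leq e\}$, given by $d,e\in\Z^n$.
According to whether the point or the cost is selected first, one obtains the problems
$$\min_{x\in X}\max_{c\in C}cx\qquad\mbox{and}\qquad\max_{c\in C}\min_{x\in X}cx\ .$$
To solve either problem is to find an optimal first selection and its value, or to
report that $X$ is empty. All numbers are encoded in binary.

Onn \cite{Rob} determined the complexity of these problems when the {\em Graver basis}
$\G(A)$, whose definition is recalled in Section 2, is supplied with the data.

\begin{theorem}[Onn]\label{Main}
When the input includes $\G(A)$, the four robust problems have the following complexities:
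\begin{center}
\begin{tabular}{|c|cc|}
\hline
 & list $C$ & box $C$\\
\hline
$\min_X\max_C$ & NP-hard & polynomial time\\
$\max_C\min_X$ & polynomial time & NP-hard\\
\hline
\end{tabular}
\end{center}
\end{theorem}

In \cite{Rob} the hard entries are obtained by two separate reductions. The tractable
entries, where the real work lies, are deduced from the theorem that separable convex
functions can be minimized over $X$ in polynomial time given $\G(A)$, see \cite{HOW}
and \cite[Theorem 3.12]{Onn}. The proofs of that theorem known to us, of which
\cite[Section 2.1]{EHKKLO} is the simplest, produce a good improving step in three stages.
First, the integer Carath\'eodory theorem \cite{CFS,Seb} writes the difference between an
optimal point and the current point as a sign-compatible integer combination of at most
$2n-2$ Graver elements. Second, a superadditivity inequality for such combinations shows
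that one term gives a large improvement. Third, the unknown coefficient of that term is
handled by a line search, or by a lemma comparing it with a power of two.

Our proof has none of these stages. We double a Graver element for as long as it fits
between the two points. Once the resulting vector is subtracted from their difference,
it never fits again. Since $\G(A)$ is part of the input, there are only polynomially many
such vectors, and an induction on the number that still fit yields a good step. The bound
on the number of iterations is larger than that of \cite{EHKKLO}, but it is polynomial,
as the theorem requires. For the hard entries we use one box and one centrally symmetric
set, and let them trade roles. The proof quotes only two textbook facts:
\begin{enumerate}
\item[(F1)] Given $a\in\Z_+^n$ and $t\in\Z_+$, it is NP-complete to decide whether
$az=t$ for some $z\in\{0,1\}^n$. This is the {\em subset sum} problem \cite{GJ}.
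\item[(F2)] Given $A$ and $b$, one can in polynomial time find $z\in\Z^n$ with $Az=b$,
with no bounds imposed, or conclude that there is none \cite[Chapter 5]{Sch}.
\end{enumerate}

Several ingredients are borrowed. Graver augmentation with geometric convergence is from
\cite{HOW}, step lengths that are powers of two appear in \cite{AKK,EHK,EHKKLO}, and we
find an initial point as in \cite[Lemma 13]{EHKKLO}. So the algorithm is known, and our
contribution is its analysis. Inequality (\ref{Exchange}) below is an exchange inequality
of the kind familiar from discrete convex analysis \cite{Mur}; Graver bases were linked
to separable convexity in \cite{MSW}. The passage from the tractable entries to separable
convex minimization is Onn's, and our hardness construction is a symmetrized form of
his two reductions \cite{Rob}.

Section 2 contains the proof. Section 3 recalls its consequences for transportation
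and multicommodity flows.

\section{Proof}

For $v,z\in\Z^n$ write $v\sqsubseteq z$ if every $v_i$ lies between $0$ and $z_i$,
endpoints included. This is a partial order. The {\em Graver basis} $\G(A)$ consists of
the $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $A$. As only finitely
many integer vectors lie below a given one, every nonzero $z\in\Z^n$ with $Az=0$ satisfies
$g\sqsubseteq z$ for some $g\in\G(A)$.

\begin{lemma}\label{Descent}
Let $f(x)=\sum_{i=1}^nf_i(x_i)$, where each $f_i$ is given as the maximum of a list of
affine functions with integer coefficients. Given also $A,b,l,u,\G(A)$ and a point of $X$,
a minimizer of $f$ over $X$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Compute the following set of steps, which has polynomial size:
$$H\ :=\ \{2^kg\ :\ g\in\G(A),\ \ k\in\Z_+,\ \ 2^k\leq\|u-l\|_\infty\}\ .$$
Start at the given point. From the current point $x$, move to a point of $X\cap(x+H)$ of
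least value of $f$, provided it is strictly better than $x$; otherwise stop.

Fix the current point $x$. Let $\delta\geq0$ be the decrease in $f$ achieved by the move
from $x$, with $\delta:=0$ if the algorithm stops. We claim that every $y\in X$ satisfies
\begin{equation}\label{Gap}
f(x)-f(y)\ \leq\ \delta\,|H_y|\ ,\qquad\mbox{where}\quad
H_y:=\{h\in H\,:\,h\sqsubseteq y-x\}\ .
\end{equation}

We use induction on $|H_y|$. The claim is trivial for $y=x$. If $y\neq x$, pick
$g\in\G(A)$ with $g\sqsubseteq y-x$, and let $h:=2^kg$ with $k\in\Z_+$ largest such that
$h\sqsubseteq y-x$. Then $2^k\leq\|h\|_\infty\leq\|u-l\|_\infty$, so $h\in H_y$.
The points $x+h$ and $y-h$ satisfy the equations in (\ref{Set}) and lie coordinatewise
between $x$ and $y$, so they belong to $X$. Moreover,
\begin{equation}\label{Exchange}
f(x+h)+f(y-h)\ \leq\ f(x)+f(y)\ .
\end{equation}
Indeed, for each $i$ there is a $\lambda\in[0,1]$ with
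$x_i+h_i=(1-\lambda)x_i+\lambda y_i$ and $y_i-h_i=\lambda x_i+(1-\lambda)y_i$,
and $f_i$ is convex.

Now $H_{y-h}\subseteq H_y$, because $y-h-x\sqsubseteq y-x$. Also $h\notin H_{y-h}$, because
$h\sqsubseteq y-h-x$ would give $2h\sqsubseteq y-x$, against the choice of $k$.
So by (\ref{Exchange}), the definition of $\delta$, and induction,
$$f(x)-f(y)\ \leq\ \bigl(f(x)-f(x+h)\bigr)+\bigl(f(x)-f(y-h)\bigr)
\ \leq\ \delta+\delta\,(|H_y|-1)\ ,$$
which proves (\ref{Gap}).

Taking $y$ optimal, we see that the gap $f(x)-\min_Xf$ is at most $\delta|H|$. Hence the
algorithm stops only at a minimizer, and every move multiplies the gap by at most
$1-1/|H|\leq\exp(-1/|H|)$. The gap is an integer, so an initial gap $\gamma\geq1$ allows at
most $1+|H|\ln\gamma$ moves. The points of $X$ lie between $l$ and $u$, so they, their
values under $f$, and $\gamma$ all have polynomial binary length. The running time is
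therefore polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We treat the table by its two diagonals.

\medskip\noindent
{\em Entries (1,1) and (2,2):}
Given an instance $a,t$ of subset sum, define in $\Z^{n+1}$
$$w:=(a,-1)\ ,\qquad B:=\{0,1\}^n\times\{t\}\ ,\qquad S:=\{-w,0,w\}\ .$$
The number $\mu:=\min_{z\in B}|wz|$ vanishes exactly when the instance has a solution, and
\begin{equation}\label{Swap}
\min_{x\in B}\max_{c\in\{w,-w\}}cx\ =\ \mu\ ,\qquad\qquad
\max_{c\in B}\min_{x\in S}cx\ =\ -\mu\ .
\end{equation}
It remains to put $B$ and $S$ in the form (\ref{Set}) and list their Graver bases.
The box $B$ is defined by its bounds and the equation $0x=0$, and the Graver basis of the
zero matrix consists of the unit vectors and their negatives. The matrix $(I_n\ \,a)$, with
$a$ as its last column, has integer kernel $\Z w$ and hence Graver basis $\{w,-w\}$.
The bounds $-(a,1)\leq x\leq(a,1)$ cut $S$ out of this kernel. Thus the two problems in
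(\ref{Swap}) are instances of entries (1,1) and (2,2), constructed in polynomial time,
and both entries are NP-hard by (F1).

\medskip\noindent
{\em Entries (1,2) and (2,1):}
We first look for a point of $X$. Use (F2) to find $z\in\Z^n$ with $Az=b$; if there is
none then $X$ is empty. Let $R$ be the largest absolute value of an entry of $z$, $l$ or $u$.
Starting from $z$, use Lemma \ref{Descent} to minimize
$$\sum_{i=1}^n\max\{l_i-x_i,\ 0,\ x_i-u_i\}\qquad\mbox{over}\qquad
\{x\in\Z^n\,:\,Ax=b,\ \|x\|_\infty\leq R\}\ .$$
On this set, which contains $X$, the function is nonnegative and vanishes exactly on $X$.
So either the minimizer found lies in $X$, or $X$ is empty and we report this.

With a point of $X$ at hand, we apply Lemma \ref{Descent} again. For a box $C$, apply it to
$$f(x)\ :=\ \max_{c\in C}cx\ =\ \sum_{i=1}^n\max\{d_ix_i,\,e_ix_i\}\ ,$$
which solves entry (1,2). For a list $C$, apply it to $f(x):=cx$ for each $c\in C$ and
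return a cost whose minimum is largest, which solves entry (2,1).
\end{proof}

\section{Applications}

The applications in \cite{Rob} follow as they do there, and we recall them briefly.
Let $A_1$ and $A_2$ be integer matrices with the same number of columns. Their
{\em $n$-fold product} is the matrix of the system
$$A_1(x^1+\cdots+x^n)=b^0\ ,\qquad A_2x^k=b^k\ ,\quad k=1,\dots,n\ .$$
When $A_1$ and $A_2$ are fixed, its Graver basis is computable in time polynomial in $n$
\cite{DHOW}, and so need not be supplied.

In the {\em three-dimensional transportation problem}, $X$ is the set of nonnegative
integer $p\times q\times n$ arrays with all line sums prescribed. In the
{\em multicommodity flow problem}, $X$ is the set of nonnegative integer shipments of $p$
commodities from $q$ suppliers to $n$ consumers. These must meet given supplies and demands
of each commodity exactly, and respect a joint capacity for each supplier--consumer pair.

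\begin{corollary}[Onn]
Fix $p$ and $q$. For both problems, $\min_X\max_C$ over a box $C$ and $\max_C\min_X$ over
a list $C$ can be solved in polynomial time.
\end{corollary}

\begin{proof}
Cut an array into its $p\times q$ layers $x^1,\dots,x^n$. The line sum equations form an
$n$-fold system in which $A_1$ is the identity and $A_2$ computes the row and column sums
of a layer. All entries lie between $0$ and the largest line sum. So we can compute the
Graver basis and apply Theorem \ref{Main}.

For flows, regard unused capacity as one more commodity, of cost zero. Its supplies and
demands are determined by the data, so the shipments correspond to the
$(p+1)\times q\times n$ arrays with prescribed line sums. Appending zero costs takes lists
to lists and boxes to boxes, and the previous case applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKK}
K. Altmanov\'a, D. Knop, M. Kouteck\'y:
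Evaluating and tuning $n$-fold integer programming. arXiv:1802.09007 (2018).

\bibitem{CFS}
W. Cook, J. Fonlupt, A. Schrijver:
An integer analogue of Carath\'eodory's theorem.
Journal of Combinatorial Theory Series B 40:63--70 (1986).

\bibitem{DHOW}
J. A. De Loera, R. Hemmecke, S. Onn, R. Weismantel:
$N$-fold integer programming. Discrete Optimization 5:231--241 (2008).

\bibitem{EHK}
F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein:
Faster algorithms for integer programs with block structure. arXiv:1802.06289 (2018).

\bibitem{EHKKLO}
F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, M. Kouteck\'y, A. Levin, S. Onn:
An algorithmic theory of integer programming. arXiv:1904.01361 (2019).

\bibitem{GJ}
M. R. Garey, D. S. Johnson: Computers and Intractability. Freeman (1979).

\bibitem{HOW}
R. Hemmecke, S. Onn, R. Weismantel:
A polynomial oracle-time algorithm for convex integer minimization.
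Mathematical Programming 126:97--117 (2011).

\bibitem{KY}
P. Kouvelis, G. Yu: Robust Discrete Optimization and Its Applications. Kluwer (1997).

\bibitem{Mur}
K. Murota: Discrete Convex Analysis. SIAM (2003).

\bibitem{MSW}
K. Murota, H. Saito, R. Weismantel:
Optimality criterion for a class of nonlinear integer programs.
Operations Research Letters 32:468--472 (2004).

\bibitem{Onn}
S. Onn: Nonlinear Discrete Optimization.
Zurich Lectures in Advanced Mathematics, European Mathematical Society (2010).

\bibitem{Rob}
S. Onn: Robust integer programming. arXiv:1402.2852 (2014).

\bibitem{Sch}
A. Schrijver: Theory of Linear and Integer Programming. Wiley (1986).

\bibitem{Seb}
A. Seb\H{o}: Hilbert bases, Carath\'eodory's theorem and combinatorial optimization.
Proceedings of IPCO 1, 431--455 (1990).

\end{thebibliography}

\end{document}
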